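# Local Minima, Vanishing Viscosity and Descent Methods for the Burgers Equation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Inverse design problems for conservation laws are usually solved by descent methods, applied to a viscous or discrete approximation of the equation. These methods find stationary points, whereas the classical convergence theory concerns global minimizers. In this paper we close this gap for the periodic Burgers equation with targets of bounded variation. Viscosity can create spurious local minima. A one-sided Lipschitz bound on the controls removes them in the limit, and we determine its exact scale. Under such a bound, a descent method approaches the global minimum from any initial guess, in a number of iterations that is independent of the viscosity and of the mesh, provided both are small.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $T>0$. We consider
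$$\partial_tu+\partial_xf(u)=\nu u_{xx}\quad\text{in }\mathbb T\times(0,T),\qquad u(\cdot,0)=u^0, \tag{1.1}$$
where $\nu\ge0$, and where the entropy solution is understood when $\nu=0$. We assume throughout that
$$f\in C^\infty(\mathbb R),\qquad 0<\alpha\le f''\le\beta. \tag{1.2}$$
The Burgers equation corresponds to $f(u)=u^2/2$. For a target $u^d\in BV(\mathbb T)$ we set
$$J_\nu(u^0)=\int_{\mathbb T}|u(x,T)-u^d(x)|^2dx,\qquad J=J_0 .$$
Given $M>0$ and $L\ge1$, the admissible sets and the optimal inviscid cost are
$$\mathcal U_{ad}=\{u^0:\|u^0\|_\infty\le M\},\qquad \mathcal U_L=\{u^0\in\mathcal U_{ad}:\partial_xu^0\le L\},\qquad m=\inf_{\mathcal U_{ad}}J .$$
Both sets are convex, and controls in $\mathcal U_L$ may contain shocks of any admissible size.

Castro, Palacios and Zuazua [CaPa10] studied the Burgers problem on the line, with controls supported in a fixed interval. They proved that global minimizers of $J_\nu$ accumulate at global minimizers of $J$, and they left the case of local minima open [CaPa10, Remark 2]. That case is the relevant one for their alternating descent method [CaPa08], and for any other gradient method. The same difficulty is pointed out for Hamilton–Jacobi equations in [EsZu22, Remark 2].

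Our first result shows that, on $\mathcal U_L$, stationarity almost implies global optimality. It holds for the viscous equation, with $\eta=\nu|\log\nu|$, and for the Engquist–Osher scheme with mesh size $h$ under a CFL condition, with $\eta=\sqrt{h+\nu}$. In both cases the cost of every stationary point is at most
$$\kappa^2m+C\big(\sqrt{L\eta}+1/L\big)$$
(Theorem 1). Here
$$\kappa=1\ \text{ if $1/f''$ is concave on $[-M,M]$},\qquad \kappa=\frac{\max_{[-M,M]}f''}{\min_{[-M,M]}f''}\ \text{ otherwise}. \tag{1.3}$$
Thus, when $L\to\infty$ and $L\eta\to0$, stationary points become globally optimal. This is so for every $BV$ target in the Burgers case, and for every reachable target under (1.2). Nothing is assumed about the number or the interactions of the shocks.

Our second result is algorithmic. If $\eta\le L^{-3}$, a randomized projected gradient method with momentum reaches an expected cost of at most $\kappa^2m+C/L$ in $O(L^{11}\log L)$ iterations, from any initial guess (Theorem 2). The exponent is large, but the bound involves neither $\nu$ nor $h$.

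For the viscous Burgers equation we then find the sharp scale. If $L\to\infty$ and $\nu L\to0$, all stationary points are asymptotically optimal, and this remains true for periodic potential flows in any dimension (Theorem 3). If $\nu L$ stays bounded below, there is a smooth target for which local minimizers of $J_\nu$ converge to a control that is not even a local minimizer of $J$ (Theorem 4). This example also works in the exact setting of [CaPa10], so the convergence theorem of that paper does not extend to local minima. The obstruction comes from centered rarefaction waves rather than from shocks.

Earlier work on these problems follows two main lines. The first concerns the gradient. An adjoint calculus in the presence of shocks is developed in [Ul03] and [CaPa08]. Standard schemes can produce wrong adjoint states [Gi03], and convergence is recovered in [GiUl10] by spreading each shock over a growing number of cells. Our proofs do not require the gradients to converge.

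The second line solves the inviscid problem directly, through a description of the reachable set and the backward solution; see [AdGh11], [CoPe20], [LiZu22] and [EsZu22]. In particular, [AdGh11] and [EsZu22] reduce versions of it to a projection onto a convex set. We use these ideas. What we add is that the derivative of a viscous or discrete solver detects this convexity, uniformly in $\nu$ and $h$.

Uniqueness of critical points of a regularized functional at fixed viscosity is studied in [Co13]. Global convergence under a convex reparametrization is a known theme in optimization [FaHe24], but here the control-to-state map is not injective, and the convexity appears only in the limit. We know of no earlier global convergence result for adjoint-based descent in the presence of shocks.

The positive results are stated on the torus because a support constraint destroys the convexity of the reachable set, even for the Burgers equation.

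Section 2 collects the properties of the two approximations. Section 3 constructs descent directions. Sections 4 and 5 contain Theorems 1 and 2, and Section 6 treats the sharp threshold for the Burgers equation.

## 2 The Viscous and Discrete Problems

Functions on $\mathbb T$ are identified with periodic functions on $\mathbb R$. A capital letter denotes a primitive, on $\mathbb R$, of the corresponding lower-case function. In Sections 2–5, $C$ depends only on $f$, $T$, $M$ and $\|u^d\|_{BV}$, where $\|\cdot\|_{BV}$ is the supremum norm plus the total variation over a period. We put $F_0=\max_{|u|\le3M}|f'(u)|$.

### 2.1 The Inviscid Equation

By the Hopf–Lax formula, the entropy solution at time $T$ is the derivative of
$$SU^0(x)=\min_y\{U^0(y)+c(x-y)\},\qquad c(z)=Tf^*(z/T), \tag{2.1}$$
where $f^*$ is the Legendre transform of $f$. The function $c'$ is the inverse of $Tf'$, and $1/(\beta T)\le c''\le1/(\alpha T)$. Oleinik's inequality $u_x\le1/(\alpha T)$ bounds the total variation of the final state by $2/(\alpha T)$.

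Let $\|a\|_*=\sup_{0\le x\le1}|\int_0^xa|$. If $|a_1|,|a_2|\le3M$ and $A_1(0)=A_2(0)=0$, then
$$\sup_{[0,1]}|SA_1-SA_2|\le C\|a_1-a_2\|_*. \tag{2.2}$$
Indeed, $|A_1(y)-A_2(y)|\le(2+|y|)\|a_1-a_2\|_*$, and the minimizers in (2.1) satisfy $|x-y|\le F_0T$.

We shall often integrate by parts in the form
$$\Big|\int_0^1r\,\rho'\,dx\Big|\le2\|r\|_{BV}\sup_{[0,1]}|\rho|. \tag{2.3}$$
For instance, suppose that two states $w_1,w_2$ are bounded in $BV$ and have primitives that differ by at most $\delta$ on $[0,1]$. Taking $r=w_1+w_2-2u^d$ gives
$$\big|\,\|w_1-u^d\|_2^2-\|w_2-u^d\|_2^2\,\big|\le C\delta. \tag{2.4}$$
By (2.2) and (2.4), $J$ is weakly-$*$ continuous on $\mathcal U_{ad}$.

### 2.2 Two Approximations

We treat two cases together. Each has a control space, an admissible set $\mathcal U$, a functional $\hat J$, an accuracy $\eta$, and a map $\hat S$ that sends a primitive of the datum to a primitive of the final state.

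**(V)** *The viscous problem.* Here $0<\nu\le1/2$, the control space is $L^\infty(\mathbb T)$, $\mathcal U=\mathcal U_L$, $\hat J=J_\nu$ and $\eta=\nu|\log\nu|$. The function $\hat SU^0$ is the value at time $T$ of the solution of $U_t+f(U_x)=\nu U_{xx}$ with datum $U^0$.

**(D)** *The discrete problem.* Here $0\le\nu\le1/2$, the numbers $1/h$ and $T/\Delta t$ are integers, and $\eta=\sqrt{h+\nu}$. Controls and states are periodic functions with a constant value $u_j$ on each cell $(jh,(j+1)h)$. Write $f=f_++f_-$ with $f_+'=\max(f',0)$ and $f_-'=\min(f',0)$. Let $F(a,b)=f_+(a)+f_-(b)$ be the Engquist–Osher flux. The scheme is
$$u_j^{n+1}=u_j^n-\lambda\big(F(u_j^n,u_{j+1}^n)-F(u_{j-1}^n,u_j^n)\big)+\mu(u_{j+1}^n-2u_j^n+u_{j-1}^n), \tag{2.5}$$
with $\lambda=\Delta t/h$ and $\mu=\nu\Delta t/h^2$. We assume the CFL condition
$$\lambda F_0+\mu\le1/4 .$$
The set $\mathcal U$ is defined by $|u_j^0|\le M$ and $u^0_{j+1}-u^0_j\le Lh$. The functional $\hat J$ is the squared $L^2$ distance from the final state to $u^d$. The function $\hat SU^0$ is obtained by iterating
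$$U_j^{n+1}=U_j^n-\Delta t\,F(u_{j-1}^n,u_j^n)+\mu(U_{j+1}^n-2U_j^n+U_{j-1}^n),\qquad u_j^n=\frac{U^n_{j+1}-U^n_j}{h}, \tag{2.6}$$
from $U_j^0=U^0(jh)$, and interpolating linearly.

In both cases $\hat S$ and $\hat J$ are continuously differentiable along segments. We denote by $\nabla\hat J$ the gradient for the $L^2$ product $\langle\cdot,\cdot\rangle$. If $\hat u$ is the final state associated with $a$, the chain rule gives
$$\langle\nabla\hat J(a),b-a\rangle=2\int_0^1(\hat u-u^d)\,z'\,dx,\qquad z=\frac{d}{dr}\Big|_{r=0}\hat S\big((1-r)A+rB\big). \tag{2.7}$$

**Proposition 1.** *In both cases the following properties hold.*

*(a) On the primitives of data with $|u^0|\le3M$, the map $U^0\mapsto\hat SU^0(x)$ is concave for each $x$, and $|\hat SU^0-SU^0|\le C\eta$.*

*(b) If $|u^0|\le M$, the final state is bounded by $C$ in $BV$, and $\|\nabla\hat J(u^0)\|_\infty\le C$.*

*(c) Every element of $\mathcal U$ is within $C\eta$ of an element of $\mathcal U_L$ in the norm $\|\cdot\|_*$, and conversely.*

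These facts are essentially known. The rate $\nu|\log\nu|$ appears in [ChDa25] and [CiGo25], the discrete rate goes back to [CrLi84], and the discrete Oleinik inequality to [BrOs88]. We prove them in the form that we need.

*Proof in case (V).* A convex combination of solutions of $U_t+f(U_x)=\nu U_{xx}$ is a subsolution. The comparison principle then gives concavity.

For the error estimate we use the adjoint method of [Ev10]. Since $S$ and $\hat S$ are contractions in the supremum norm, we may assume that $U^0$ is smooth. Put $\mathcal L=\partial_t+f'(u)\partial_x-\nu\partial_x^2$ and $q=u_x$. Then
$$\mathcal Lu=0,\qquad \mathcal Lq=-f''(u)q^2,\qquad \mathcal L(\partial_\nu U)=q .$$
Fix $x_0$. Let $\varrho(\cdot,t)$ be the probability density on $\mathbb T$ that solves $\mathcal L^*\varrho=0$ with $\varrho(\cdot,T)=\delta_{x_0}$, and let $I(t)=\int q\varrho\,dx$. We have
$$\partial_\nu U(x_0,T)=\int_0^TI\,dt,\qquad I'\le-\alpha I^2 .$$
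As $I$ is finite on $(0,T)$, the differential inequality gives
$$-\frac1{\alpha(T-t)}\le I(t)\le\frac1{\alpha t}.$$

A solution of $z_t+bz_x=z_{xx}$ with $|b|\le F_0$ in the unit parabolic cylinder satisfies $|z_x|\le C\sup|z|$ at the center of its top [LaSo68]. Apply this to $u$, after rescaling space by $r=\min\{\nu,\sqrt{\nu t}\}$ and time by $r^2/\nu$. We obtain $|q|\le C(\nu^{-1}+(\nu t)^{-1/2})$.

We use this last bound when $t$ is within $\nu$ of $0$ or $T$, and the previous one elsewhere. This gives $|\partial_\nu U(x_0,T)|\le C(1+|\log\nu|)$. Integrating in $\nu$ proves (a), since the viscous primitives converge to $SU^0$.

The maximum principle gives $|u|\le M$ and $q\le1/(\alpha t)$ for the data in (b), hence the $BV$ bound. Moreover $\nabla J_\nu=2p(\cdot,0)$, where
$$-p_t-f'(u)p_x=\nu p_{xx},\qquad p(\cdot,T)=u(\cdot,T)-u^d .$$
So the gradient is bounded as well. Property (c) is trivial. ∎

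*Proof in case (D).* Under the CFL condition, (2.5) and (2.6) are monotone as long as $|u_j^n|\le3M$, and they preserve this bound. One step of (2.6) is concave because $F$ is convex. A composition of monotone concave maps is concave, so $\hat S$ is concave.

Let $\Phi(x,t)$ satisfy $|\Phi_x|\le3M$ and have second derivatives bounded by $C/\eta$. Since $\Delta t\le Ch$, its truncation error in (2.6), per unit time, is at most $C(h+\nu)/\eta=C\eta$. We make two choices of $\Phi$.

First, mollify the inviscid primitive in $(x,t)$ at scale $\eta$, using only later times. By Jensen's inequality, $\Phi_t+f(\Phi_x)\le0$. Monotonicity gives $\hat SU^0\ge SU^0-C\eta$.

Second, fix $y$ and let $\Phi$ be the inviscid solution with datum
$$U^0(y)+3M\sqrt{\eta^2+(x-y)^2}\ \ge\ U^0(x).$$
This datum is convex, so $\Phi$ is smooth and $0\le\Phi_{xx}\le3M/\eta$. Monotonicity and (2.1) give
$$\hat SU^0(x)\le\Phi(x,T)+C\eta\le U^0(y)+c(x-y)+C\eta .$$
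Minimizing in $y$ proves (a) at the nodes. Interpolation adds an error $O(h)$.

For (b), put $d_j=u^n_{j+1}-u^n_j$ and $D^n=\max_jd_j\in[0,2M]$. Take differences in (2.5). Use the tangent inequality for $f_+$ at $u_j^n$ and for $f_-$ at $u^n_{j+1}$. This gives
$$u_{j+1}^{n+1}-u_j^{n+1}\le(1-\omega_j)d_j+\omega_jD^n-\lambda E_j ,$$
where $\omega_j=\lambda f_+'(u_j^n)-\lambda f_-'(u^n_{j+1})+2\mu\in[0,1/2]$ and
$$E_j=\int_{u_j^n}^{u^n_{j+1}}\big[f_+''(\xi)(u^n_{j+1}-\xi)+f_-''(\xi)(\xi-u_j^n)\big]d\xi\ \ge\ \frac\alpha4(d_j)_+^2 .$$
Since $\alpha M\le F_0/3$, the function $d\mapsto(1-\omega_j)d-\lambda\alpha d_+^2/4$ is increasing for $d\le2M$. Hence $D^{n+1}\le D^n-\lambda\alpha(D^n)^2/4$. It follows that $D^n\le4h/(\alpha T)$ at the final time, and the total variation is at most $8/(\alpha T)$.

The Jacobian matrix of (2.5) has nonnegative entries and column sums equal to one. Its transpose is therefore a contraction in the supremum norm, which bounds the gradient.

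For (c), interpolate an element of $\mathcal U$ linearly between the cell midpoints, or take the cell averages of an element of $\mathcal U_L$. Either operation preserves the constraints and changes the function by $O(h)$ in the norm $\|\cdot\|_*$. ∎

## 3 Descent Directions in the Presence of Shocks

We first describe the inviscid states reachable from $\mathcal U_L$. Put
$$g(\xi)=\xi/L+Tf'(\xi),\qquad \mathcal R_L=\{w\in BV(\mathbb T):|w|\le M,\ \partial_xg(w)\le1\}.$$
As $g'\ge\alpha T$, this set is bounded in $BV$, uniformly in $L$. The next lemma adapts the classical backward construction (see [CoPe20]) to our constraint.

**Lemma 1.**

*(i) If $u^0\in\mathcal U_L$, then $(SU^0)'\in\mathcal R_L$.*

*(ii) If $w\in\mathcal R_L$, then $W^0(y)=\max_z\{W(z)-c(z-y)\}$ is a primitive of some $w^0\in\mathcal U_L$, and $SW^0=W$.*

*(iii) There is $v^0\in\mathcal U_L$ with $J(v^0)\le m+C/L$.*

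*(iv) If $1/f''$ is concave on $[-M,M]$, then $\mathcal R_L$ is convex.*

*Proof.* (i) Let $x_1<x_2$ be points where $SU^0$ is differentiable, with derivatives $u_1,u_2$. The minimizers in (2.1) are $y_i=x_i-Tf'(u_i)$, and $y_1\le y_2$. The semiconcave function $U^0$ is touched from below at $y_i$ by a smooth function of slope $u_i$. So it is differentiable there, with derivative $u_i$. Thus $|u_i|\le M$ and $u_2-u_1\le L(y_2-y_1)$. The last inequality reads $g(u_2)-g(u_1)\le x_2-x_1$.

(ii) All jumps of $w$ are downward. Complete its graph by vertical segments, and traverse the resulting curve from left to right. If $(x_1,\xi_1)$ strictly precedes $(x_2,\xi_2)$, then $g(\xi_2)-g(\xi_1)\le x_2-x_1$. With $y_i=x_i-Tf'(\xi_i)$, this becomes
$$\xi_2-\xi_1\le L(y_2-y_1).$$
It follows that $y_2>y_1$ when $\xi_2>\xi_1$, and this is obvious when $\xi_2\le\xi_1$. Hence $y$ parametrizes the curve as $(X(y),w^0(y))$. Here $w^0\in\mathcal U_L$ is continuous, and $X$ is continuous, nondecreasing and onto.

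Fix $y$. The derivative $w(z)-c'(z-y)$ is positive for a.e. $z<X(y)$ and negative for a.e. $z>X(y)$. So the maximum defining $W^0(y)$ is attained only at $X(y)$, and
$$(W^0)'(y)=c'(X(y)-y)=w^0(y).$$
By definition $SW^0\ge W$, with equality at every point $X(y)$, that is, everywhere.

(iii) Choose $a\in\mathcal U_{ad}$ with $J(a)\le m+1/L$, and set $V^0(y)=\min_z\{A(z)+L|y-z|^2/2\}$. Then $v^0\in\mathcal U_L$ and $|V^0-A|\le M^2/(2L)$. The conclusion follows from (2.1) and (2.4).

(iv) By the chain rule in $BV$, the condition $\partial_xg(w)\le1$ is equivalent to
$$\partial_xw\le\frac1{g'(w)}=\frac1{1/L+Tf''(w)} .$$
The right-hand side is a concave increasing function of $1/f''(w)$, hence a concave function of $w$. ∎

Let $u^0\in\mathcal U_L$ have inviscid final state $u$, and let $w\in\mathcal R_L$. The control $w^0$ may be far from $u^0$ even when $w$ is close to $u$, because shocks erase part of the initial datum. The key observation is that moving away from $w^0$ is nevertheless under control.

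**Lemma 2.** *Let $u^0\in\mathcal U_L$, $U=SU^0$, $u=U'$ and $w\in\mathcal R_L$. With $W^0$ as in Lemma 1,*
$$S(2U^0-W^0)\ge2U-W-CL\|w-u\|_\infty^2 .$$

*Proof.* Define
$$\sigma(x,y)=U^0(y)+c(x-y)-U(x)\ge0 .$$
We have $\partial_y^2\sigma\le\Lambda:=L+1/(\alpha T)$. At a point $y$ where $U^0$ is differentiable, it follows that $0\le\sigma+t\,\partial_y\sigma+\Lambda t^2/2$ for all $t$. Hence $|\partial_y\sigma|^2\le2\Lambda\sigma$. On the other hand,
$$|\partial_y\sigma(x,y)-\partial_y\sigma(z,y)|=|c'(x-y)-c'(z-y)|\ge\frac{|x-z|}{\beta T}.$$
Consequently,
$$\sigma(x,y)+\sigma(z,y)\ge\frac{|x-z|^2}{4\Lambda\beta^2T^2}, \tag{3.1}$$
first for a.e. $y$ and then, by continuity, for all $y$.

Given $x$ and $y$, choose $z$ with $W^0(y)=W(z)-c(z-y)$. The function $W-U$ is Lipschitz with constant $\ell=\|w-u\|_\infty$. Therefore
$$\begin{aligned}
2U^0(y)-W^0(y)+c(x-y)&=U(x)-(W-U)(z)+\sigma(x,y)+\sigma(z,y)\\
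&\ge2U(x)-W(x)-\ell|x-z|+\frac{|x-z|^2}{4\Lambda\beta^2T^2}\\
&\ge2U(x)-W(x)-\Lambda\beta^2T^2\ell^2 .
\end{aligned}$$
It remains to minimize in $y$. ∎

We now combine Lemma 2 with the concavity of $\hat S$.

**Proposition 2.** *In both cases (V) and (D), for every $a\in\mathcal U$ and $s\in(0,1]$ there is $b\in\mathcal U$ such that, for all $\tilde a\in\mathcal U$,*
$$\langle\nabla\hat J(\tilde a),b-\tilde a\rangle\le-\frac s\kappa\big(\hat J(a)-\kappa^2m\big)+C\Big(\frac sL+Ls^2+\eta+\|\tilde a-a\|_*\Big). \tag{3.2}$$
*Moreover, $|\hat J(a)-J(a)|\le C\eta$.*

*Proof. Step 1: a better final state.* Choose $u^0\in\mathcal U_L$ with $\|u^0-a\|_*\le C\eta$, and let $u\in\mathcal R_L$ be its inviscid final state. By Proposition 1, (2.2) and (2.4), the numbers $\hat J(a)$, $J(a)$ and $J(u^0)$ differ by at most $C\eta$.

Let $v\in\mathcal R_L$ be the final state of the control in Lemma 1(iii). If $1/f''$ is concave, put $w=(1-s)u+sv$. Otherwise, define $w$ by
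$$g(w)=(1-s)g(u)+sg(v).$$
In either case $w\in\mathcal R_L$, and
$$w-u=s\,\theta\,(v-u)+O(s^2),\qquad 1/\kappa\le\theta(x)\le\kappa ,$$
uniformly in $x$ and $L$. In the first case $\theta=1$. In the second, $\theta$ is a mean value of $g'$ divided by $g'(u)$.

Using $2(u-u^d)(v-u)\le|v-u^d|^2-|u-u^d|^2$, we get
$$2\int_0^1(u-u^d)(w-u)\,dx\le-\frac s\kappa\big(\hat J(a)-\kappa^2m\big)+C\Big(\frac sL+s^2+\eta\Big). \tag{3.3}$$

*Step 2: the linearized solver.* Let $w^0$ be given by Lemma 1(ii), and choose $b\in\mathcal U$ with $\|b-w^0\|_*\le C\eta$. Fix $\tilde a\in\mathcal U$ and put $\delta=\eta+\|\tilde a-a\|_*$. Normalize $\tilde A$, $B$, $U^0$ and $W^0$ to vanish at the origin, and let $U=SU^0$ and $W=SW^0$.

For $-1\le r\le1$, define
$$\varphi_r=\hat S\big((1-r)\tilde A+rB\big).$$
The data involved are bounded by $3M$. By Proposition 1(a) and (2.2), $\varphi_r$ is within $C\delta$ of $S((1-r)U^0+rW^0)$ on $[0,1]$. Since $\|w-u\|_\infty\le Cs$, Lemma 2 gives, on $[0,1]$,
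$$\varphi_1\ge W-C\delta,\qquad|\varphi_0-U|\le C\delta,\qquad\varphi_{-1}\ge2U-W-C(\delta+Ls^2).$$
By concavity, the derivative $z=\partial_r\varphi_r|_{r=0}$ satisfies
$$\varphi_1-\varphi_0\le z\le\varphi_0-\varphi_{-1}.$$
Hence
$$\sup_{[0,1]}|z-(W-U)|\le C(\delta+Ls^2). \tag{3.4}$$

*Step 3: conclusion.* By (2.7), the left-hand side of (3.2) equals $2\int_0^1(\varphi_0'-u^d)z'\,dx$. The function $\varphi_0'-u^d$ is bounded in $BV$. So (2.3) and (3.4) allow us to replace $z'$ by $w-u$, with an error $C(\delta+Ls^2)$. The function $w-u$ is also bounded in $BV$, so we may next replace $\varphi_0'$ by $u$, with an error $C\delta$. Now (3.3) gives (3.2). ∎

*Remark 1.* Estimate (3.4) says that the linearized solver reproduces, in a weak norm and up to second order, any reachable change of the final state. The variation $b-a$ that achieves this is not small, and its construction does not distinguish shock displacements from changes of profile. The control $b$ is used only in the proofs and is never computed.

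## 4 Near Optimality of Stationary Points

We measure the failure of the first-order optimality condition at $a\in\mathcal U$ by
$$G(a)=\sup_{b\in\mathcal U}\langle\nabla\hat J(a),a-b\rangle\ge0 ,$$
and we call $a$ *stationary* if $G(a)=0$. As $\mathcal U$ is convex, every local minimizer of $\hat J$ on $\mathcal U$ is stationary, whether "local" refers to an $L^p$ norm or to the weak-$*$ topology.

**Theorem 1.** *Assume (1.2), $u^d\in BV(\mathbb T)$ and $L\ge1$, and let $\kappa$ be given by (1.3). In both cases (V) and (D), every $a\in\mathcal U$ satisfies*
$$\max\{\hat J(a),J(a)\}\le\kappa^2m+C\Big(\sqrt{L\,(\eta+G(a))}+\frac1L\Big). \tag{4.1}$$
*In particular, suppose that $\kappa=1$ or $m=0$. Consider any sequence of such problems and controls with $L\to\infty$ and $L(\eta+G(a))\to0$. Then every weak-$*$ accumulation point of the controls is a global minimizer of $J$ on $\mathcal U_{ad}$.*

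*Proof.* Take $\tilde a=a$ in (3.2). The left-hand side is at least $-G(a)$, so
$$\hat J(a)-\kappa^2m\le C\Big(\frac1L+Ls+\frac{\eta+G(a)}s\Big)\qquad\text{for }0<s\le1 .$$
If $\eta+G(a)\le L$, choose $s^2=(\eta+G(a))/L$. Otherwise (4.1) is trivial, because $\hat J$ and $J$ are bounded. The bound for $J(a)$ follows from $|\hat J(a)-J(a)|\le C\eta$. The last assertion follows from the weak-$*$ continuity of $J$. ∎

*Remark 2.* With $L=\eta^{-1/3}$ and $\eta\le1$, every stationary point has cost at most $\kappa^2m+C\eta^{1/3}$. This applies to the limit of any algorithm that produces stationary points in $\mathcal U$, with or without additional steps that move the shocks. It includes the purely discrete approach with $\nu=0$, where the adjoint states need not converge.

## 5 A Descent Method with a Uniform Convergence Rate

Theorem 1 does not say how fast a stationary point can be approached. The usual analysis of gradient descent needs a Lipschitz constant for $\nabla\hat J$, and shocks make this constant degenerate as $\eta\to0$. We avoid it by using the fact that a single $b$ in (3.2) works in a whole neighborhood of $a$.

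The method below is a constrained variant of the online-to-nonconvex scheme of Cutkosky, Mehta and Orabona [CuMe23], from which we take the random evaluation point. Let $\Pi$ be the $L^2$ projection onto $\mathcal U$, and let $\theta_0,\theta_1,\dots$ be independent and uniformly distributed in $[0,1]$. Starting from any $a_0,b_0\in\mathcal U$, each iteration has two substeps.

1. Move the control towards $b_n$, and evaluate the gradient on the way:
$$a_{n+1}=a_n+\gamma(b_n-a_n),\qquad\tilde a_n=a_n+\theta_n\gamma(b_n-a_n),\qquad p_n=\nabla\hat J(\tilde a_n).$$
2. Update the direction:
$$b_{n+1}=\Pi(b_n-\tau p_n).$$

An iteration requires one solution of the state equation, one of its adjoint, and one projection.

**Theorem 2.** *Under the assumptions of Theorem 1, let $L\ge2$ be an integer and suppose that $\eta\le L^{-3}$. Take $\tau=L^{-3}$ and $\gamma=L^{-9}$. Then, for all $a_0,b_0\in\mathcal U$,*
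$$\max\{\mathbb E\hat J(a_n),\mathbb EJ(a_n)\}\le\kappa^2m+\frac CL\qquad\text{whenever }n\ge CL^{11}\log L .$$
*The constant $C$ does not depend on $\nu$, $h$, $\Delta t$, $L$ or the initial guess.*

*Proof.* The variable $\theta_n$ is independent of $(a_n,b_n)$. Integrating the derivative of $\hat J$ along the segment from $a_n$ to $a_{n+1}$, we get
$$\mathbb E\big[\hat J(a_{n+1})-\hat J(a_n)\big]=\gamma\,\mathbb E\langle p_n,b_n-a_n\rangle. \tag{5.1}$$

Put $N=L^6$ and $s=L^{-2}$, and consider the block of indices $kN\le n<(k+1)N$. For each realization, let $b$ be given by Proposition 2 with $a=a_{kN}$. We write
$$\langle p_n,b_n-a_n\rangle=\langle p_n,b_n-b\rangle+\langle p_n,b-\tilde a_n\rangle+\langle p_n,\tilde a_n-a_n\rangle. \tag{5.2}$$

The first term is handled by the usual estimate for projected gradients [Zi03]. Since $\Pi$ is a contraction and $\|p_n\|_2\le C$,
$$\|b_{n+1}-b\|_2^2\le\|b_n-b\|_2^2-2\tau\langle p_n,b_n-b\rangle+C\tau^2 .$$
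Summing over the block gives
$$\frac1N\sum_n\langle p_n,b_n-b\rangle\le C\Big(\frac1{\tau N}+\tau\Big)\le CL^{-3}.$$

For the second term, note that $\|\tilde a_n-a_{kN}\|_*\le2M\gamma N=2ML^{-3}$. By (3.2),
$$\langle p_n,b-\tilde a_n\rangle\le-\frac{L^{-2}}\kappa\big(\hat J(a_{kN})-\kappa^2m\big)+CL^{-3}.$$
The third term in (5.2) is at most $C\gamma$.

The resulting bound for the sum of (5.2) over the block no longer involves $b$, and we take its expectation. With $e_k=\mathbb E\hat J(a_{kN})-\kappa^2m$, identity (5.1) yields
$$e_{k+1}\le\Big(1-\frac{L^{-5}}\kappa\Big)e_k+CL^{-6}.$$
As $e_0\le C$, it follows that $e_k\le C\exp(-kL^{-5}/\kappa)+C/L$. This is at most $C/L$ once $k\ge\kappa L^5\log L$.

Within a block, $\hat J$ changes by at most $C\gamma N=CL^{-3}$. Finally, $|J-\hat J|\le C\eta$ on $\mathcal U$. ∎

## 6 The Sharp Threshold for the Viscous Burgers Equation

In this section $f(u)=|u|^2/2$. We normalize $T=1$, which only rescales $t$, $u$ and $\nu$, and we put $\varepsilon=2\nu$. In any dimension $d$, the Cole–Hopf formula gives the primitive $U_\nu$ of the viscous final state $u_\nu=\nabla U_\nu$ through the requirement that
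$$\varrho_x(y)=(2\pi\varepsilon)^{-d/2}\exp\Big(\frac{U_\nu(x)-U^0(y)-|x-y|^2/2}{\varepsilon}\Big) \tag{6.1}$$
be a probability density in $y$. Let $Y$ have this density, and write $\mathbb E_x$, $\mathbb P_x$ and $\operatorname{Cov}_x$ for the corresponding expectation, probability and covariance. Then
$$u_\nu(x)=x-\mathbb E_xY,\qquad I-Du_\nu(x)=\varepsilon^{-1}\operatorname{Cov}_x(Y)\ge0. \tag{6.2}$$
The derivative of $U_\nu(x)$ with respect to $U^0$ in a direction $H$ is $\mathbb E_xH(Y)$.

### 6.1 Optimality below the Threshold

We remove the logarithm from Theorem 1, for stationary points, and allow several space dimensions. Consider
$$\partial_tu+\nabla\big(|u|^2/2\big)=\nu\Delta u\qquad\text{on }\mathbb T^d .$$
Now $\mathcal U_{ad}$ consists of the periodic fields $u^0=\nabla U^0$ with $|u^0|\le M$, and $\mathcal U_L$ is its subset defined by $Du^0\le LI$. The functionals $J_\nu$ and $J$, the value $m$ and stationarity are defined as before, the inviscid solution being given by (2.1) with $c(z)=|z|^2/2$.

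**Theorem 3.** *Let $d\ge1$, $u^d\in L^2\cap BV(\mathbb T^d;\mathbb R^d)$, $0<\nu\le1/2$ and $L\ge1$. Every stationary point $u^0$ of $J_\nu$ on $\mathcal U_L$ satisfies*
$$\max\{J_\nu(u^0),J(u^0)\}\le m+C\Big(\sqrt{\nu L}+\frac1L\Big),$$
*where $C$ depends only on $d$, $M$ and $u^d$.*

*Proof.* We may assume that $\nu L\le1$. Viscous and inviscid final states satisfy $Du\le I$, so their divergences are measures of mass at most $2d$ on $\mathbb T^d$. Integration by parts then gives (2.4) for states whose primitives differ by at most $\delta$ on $\mathbb R^d$. We also use the classical estimate $|U_\nu-SU^0|\le C\sqrt\nu$ for Lipschitz data [CrLi84].

It follows that $|J_\nu-J|\le C\sqrt\nu$, and that Lemma 1(iii) remains valid. Let $v^0$ be the control given there, $V=SV^0$ and $v=\nabla V$. We normalize $U^0(0)=V^0(0)=0$.

*Step 1: an admissible curve.* For $0<s<1$, consider the proximal average [BaGo08]
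$$U^0_s(y)=\min_{e\in\mathbb R^d}\Big\{(1-s)U^0(y-se)+sV^0\big(y+(1-s)e\big)+\frac{s(1-s)}2|e|^2\Big\}.$$
For each $e$, the expression in braces is $M$-Lipschitz and $L$-semiconcave in $y$. Its increments under integer translations depend on neither $y$ nor $e$. Hence $\nabla U_s^0\in\mathcal U_L$.

Comparison with $e=0$ shows that the minimizers satisfy $|e|\le4M$. Therefore $H_s=(U_s^0-U^0)/s$ is bounded by $C(1+|y|)$. As $s\to0$, at each point where $U^0$ is differentiable, it converges to
$$\begin{aligned}
H(y)&=\min_e\big\{V^0(y+e)-U^0(y)-e\cdot u^0(y)+|e|^2/2\big\}\\
&=V\big(y+u^0(y)\big)-U^0(y)-|u^0(y)|^2/2 .
\end{aligned}$$
Stationarity gives $\int(u_\nu-u^d)\cdot\nabla_x\mathbb E_xH_s(Y)\,dx\ge0$. With $\nu$ fixed, dominated convergence in (6.1) yields
$$\int_{\mathbb T^d}(u_\nu-u^d)\cdot\nabla_x\mathbb E_xH(Y)\,dx\ge0. \tag{6.3}$$

*Step 2: the effect of this variation.* Put $Z=Y+u^0(Y)$, so that $Z-x=-\varepsilon\nabla\log\varrho_x(Y)$. Integrating by parts and using $\operatorname{div}u^0\le dL$, we find
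$$\mathbb E_x|Z-x|^2\le\varepsilon d(1+L)\le C\nu L. \tag{6.4}$$
We have the identity
$$H(Y)=V(Z)-\Big[U^0(Y)+\frac{|x-Y|^2}2\Big]+\frac{|Z-x|^2}2-u^0(Y)\cdot(Z-x).$$
By (6.4), the last two terms have expectation $O(\sqrt{\nu L})$, and $\mathbb E_xV(Z)=V(x)+O(\sqrt{\nu L})$.

The bracket is at least $SU^0(x)\ge U_\nu(x)-C\sqrt\nu$. By (6.1), its expectation equals
$$U_\nu(x)-\varepsilon\int\varrho_x\log\varrho_x\,dy-\frac{d\varepsilon}2\log(2\pi\varepsilon).$$
Now $\mathbb E_x|Y-x|^2\le C$ by (6.4), and Gaussians maximize the entropy for a given second moment. So this expectation is at most $U_\nu(x)+C\nu|\log\nu|$.

Altogether, the function $\rho(x)=\mathbb E_xH(Y)-V(x)+U_\nu(x)$ satisfies $|\rho|\le C\sqrt{\nu L}$ on $\mathbb R^d$. It is bounded and has a periodic gradient, so it is periodic.

*Step 3: conclusion.* In (6.3), write $\nabla_x\mathbb E_xH(Y)=v-u_\nu+\nabla\rho$ and integrate the last term by parts. This gives
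$$-C\sqrt{\nu L}\le2\int(u_\nu-u^d)\cdot(v-u_\nu)\,dx\le J(v^0)-J_\nu(u^0).$$
Since $J(v^0)\le m+C/L$, the theorem follows. ∎

### 6.2 Spurious Local Minimizers above the Threshold

We return to $d=1$ and treat two settings at once. One is the periodic setting. The other is that of [CaPa10]: the equation and the cost are posed on $\mathbb R$, and the controls in $\mathcal U_{ad}$ are also required to be supported in a fixed compact interval $K$ with nonempty interior. We write $\mathcal U_\infty=\mathcal U_{ad}$.

**Theorem 4.** *In either setting, let $\lambda_0>0$. There are a smooth target $u^d$, compactly supported in the case of the line, and a control $\bar u^0\in\mathcal U_{ad}$ with the following properties.*

*(i) For $0<\nu\le1/2$ and $\lambda_0/\nu\le L\le\infty$, the functional $J_\nu$ has a local minimizer $u^0_{\nu,L}$ on $\mathcal U_L$, for the weak-$*$ topology and hence for every $L^p$ norm.*

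*(ii) As $\nu\to0$, for any choice of $L\in[\lambda_0/\nu,\infty]$, we have $u^0_{\nu,L}\rightharpoonup\bar u^0$ weakly-$*$ and $J_\nu(u^0_{\nu,L})\to J(\bar u^0)$.*

*(iii) The control $\bar u^0$ is not a local minimizer of $J$ on $\mathcal U_{ad}$, even for the $L^1$ norm. In particular, $J(\bar u^0)>m$.*

*Proof. Step 1: the target.* After a translation, we may choose $0<\ell<1/10$ with $5\ell\le M$ and, in the case of the line, $[-5\ell,5\ell]\subset K$. In the periodic setting, functions supported in $[-5\ell,5\ell]$ are extended periodically.

Let $w$ be smooth and supported in $[-5\ell,5\ell]$, with $|w|\le M$ and $w'\le1$. Let $X$ be the generalized inverse of the nondecreasing function $x-w(x)$, and put $w^0(y)=X(y)-y$. Then $w^0\in\mathcal U_{ad}$, and its inviscid final state is $w$, by Legendre duality in (2.1). The map $w\mapsto w^0$ preserves $L^1$ distances, since these are areas between monotone graphs.

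Take a smooth even cutoff $\chi$, nonincreasing on $\mathbb R_+$, equal to $1$ on $[-4\ell,4\ell]$ and supported in $[-5\ell,5\ell]$. Put $\bar u(x)=x\chi(x)$, and let $\bar u^0$ be the control just described. It generates a centered rarefaction wave at the origin.

Choose $0\le R_0\in C_c^\infty(-3\ell,3\ell)$ with $R_0=1$ on $[-2\ell,2\ell]$. Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le2=\zeta(0)$. For a number $\delta\in(0,\ell)$ to be fixed later, set
$$R(x)=R_0(x)-\zeta(x/\delta),\qquad u^d=\bar u-R' .$$
Since $\bar u'=1$ on the support of $R$, every smooth state $u$ satisfies
$$\|u-u^d\|_2^2=\|R'\|_2^2+\|u-\bar u\|_2^2+2\int R\,(1-u')\,dx. \tag{6.5}$$
Thus $J_\nu=\|R'\|_2^2+Q_\nu-P_\nu$, where
$$Q_\nu=\|u_\nu-\bar u\|_2^2+2\int R_0(1-u_\nu')\,dx,\qquad P_\nu=2\int\zeta(x/\delta)(1-u_\nu')\,dx .$$
All these terms are nonnegative by (6.2). By (6.1), $Q_\nu$ and $P_\nu$ are weakly-$*$ continuous on $\mathcal U_{ad}$. In Steps 2 and 3 the constants are independent of $\nu$, $L$ and $\delta$.

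*Step 2: a control with $Q_\nu\le A\nu$.* Let $\vartheta=(1+\nu/\lambda_0)^{-1}$ and $w=\vartheta\bar u$. Then
$$(w^0)'\le\frac{\vartheta}{1-\vartheta}=\frac{\lambda_0}\nu,$$
so $w^0\in\mathcal U_L$. Let $w_\nu$ be its viscous final state. For this control,
$$\partial_y\log\varrho_x(y)=-\frac{X(y)-x}\varepsilon,\qquad X'\ge c_0>0 .$$
Put $y_x=x-w(x)$, so that $X(y_x)=x$. Integration by parts gives
$$c_0\,\mathbb E_x(Y-y_x)^2\le\mathbb E_x\big[(Y-y_x)(X(Y)-x)\big]=\varepsilon .$$
By (6.2), $|w_\nu-w|^2\le C\nu$ pointwise.

We also use an elementary tail bound. If $\partial_y\log\varrho_x\le-k/\varepsilon$ on $[y_0,\infty)$, then $\mathbb P_x(Y\ge y_0+r)\le e^{-kr/\varepsilon}$ for $r\ge0$. The symmetric statement holds on the left.

On the line, apply it with $y_0=x+M+1$ and $k=1$, and symmetrically. Since $w_\nu(x)=\mathbb E_xw^0(Y)$, we get $|w_\nu(x)|\le2Me^{-r/\varepsilon}$ when $|x|=5\ell+M+1+r$. In both settings we conclude that $\|w_\nu-\bar u\|_2^2\le C\nu$.

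Next, for $|x|\le3\ell$, apply the tail bound with $y_0=4\ell(1-\vartheta)\le C\nu$ and $k=\ell$. This is possible because $X(\pm y_0)=\pm4\ell$. We get $|\mathbb E_xY|\le C\nu$, and therefore
$$\int R_0(1-w_\nu')\,dx=-\int R_0'\,\mathbb E_xY\,dx\le C\nu .$$
Hence $Q_\nu(w^0)\le A\nu$ for some constant $A$.

*Step 3: a pointwise bound.* Let
$$\mathcal O=\{u^0\in\mathcal U_L:Q_\nu(u^0)\le(A+2)\nu\}.$$
For $u^0\in\mathcal O$, put $\Phi(x)=\log\mathbb E_0\,e^{xY/\varepsilon}$. Since $\varrho_x$ is proportional to $e^{xy/\varepsilon}\varrho_0$, we have
$$\Phi'=\frac{\mathbb E_xY}\varepsilon,\qquad\Phi''=\frac{\operatorname{Cov}_x(Y)}{\varepsilon^2}=\frac{1-u_\nu'}\varepsilon,\qquad\int_{-2\ell}^{2\ell}\Phi''\,dx\le\frac{A+2}4 .$$
For $|x|\le\ell$, the variable $\Xi=\ell(Y-\mathbb E_xY)/\varepsilon$ satisfies
$$\mathbb E_xe^{\pm\Xi}=\exp\big(\Phi(x\pm\ell)-\Phi(x)\mp\ell\Phi'(x)\big)\le e^{\ell(A+2)/4}.$$
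Since $\Xi^2\le e^\Xi+e^{-\Xi}$, it follows that
$$1-u_\nu'\le A_1\nu\quad\text{on }[-\ell,\ell],\qquad A_1=4\ell^{-2}e^{\ell(A+2)/4}.$$
We now fix $\delta<\min\{\ell,1/(8A_1)\}$. Then $0\le P_\nu\le\nu$ on $\mathcal O$.

*Step 4: proof of (i) and (ii).* The set $\mathcal O$ is weakly-$*$ compact and contains $w^0$. Let $u^0_{\nu,L}$ minimize $J_\nu$ on it. Comparison with $w^0$ gives
$$Q_\nu(u^0_{\nu,L})\le Q_\nu(w^0)+P_\nu(u^0_{\nu,L})\le(A+1)\nu .$$
So $u^0_{\nu,L}$ lies in the interior of $\mathcal O$ relative to $\mathcal U_L$, which proves (i).

The same bound shows that the viscous final states converge to $\bar u$ in $L^2$, and that $J_\nu(u^0_{\nu,L})\to\|R'\|_2^2=J(\bar u^0)$. Let $u^0$ be a weak-$*$ accumulation point of these controls. Along the corresponding sequence the viscous primitives converge locally uniformly to $SU^0$, so $(SU^0)'=\bar u$. Since $\bar u$ is continuous, (2.1) gives
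$$U^0(x-\bar u(x))=SU^0(x)-\bar u(x)^2/2\qquad\text{for all }x .$$
The map $x\mapsto x-\bar u(x)$ is onto, so this determines $U^0$ up to a constant. Thus $u^0=\bar u^0$, which proves (ii).

*Step 5: proof of (iii).* We have $R(0)=-1$. Choose a smooth odd nondecreasing function $\psi$ with $0<\sup\psi\le\ell$, such that $\psi'$ is supported where $R<0$. For $0<s\le1$, the state $w_s=(x-s\psi)\chi$ satisfies the conditions of Step 1. Its control $w_s^0$ converges to $\bar u^0$ in $L^1$ as $s\to0$. By (6.5),
$$J(w_s^0)=J(\bar u^0)+s^2\|\psi\chi\|_2^2+2s\int R\,\psi'\,dx ,$$
and this is smaller than $J(\bar u^0)$ for small $s$. ∎

Theorems 3 and 4 together give the following criterion.

**Corollary 1.** *Consider the periodic one-dimensional Burgers equation, and let $L(\nu)\in[1,\infty]$ tend to infinity as $\nu\to0$. The following are equivalent.*

*(a) For every $u^d\in BV(\mathbb T)$, every family $u^0_\nu$ of local minimizers of $J_\nu$ on $\mathcal U_{L(\nu)}$ satisfies $\limsup_{\nu\to0}J_\nu(u^0_\nu)\le m$.*

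*(b) $\nu L(\nu)\to0$.*

*Remark 3.* Steps 3 and 5 explain the trap. The inviscid problem lowers the cost by splitting the rarefaction fan in the narrow region where $R<0$. In the viscous problem, a fan issued from a region of width $O(\nu)$ cannot concentrate the density $1-u_\nu'$ there, so a small splitting is also paid for where $R>0$. The condition $\nu L\to0$ excludes such fans.

*Remark 4.* Several questions remain open. The target in Theorem 4 is not reachable, and we have not determined whether the bound $L$ is needed for reachable targets. We do not claim that the factor $\kappa^2$, the exponent in Theorem 2 or the condition $L\sqrt{h+\nu}\to0$ in the discrete case is optimal. Nonconvex fluxes and systems require other ideas, because the concavity in Proposition 1 is lost.
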